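# Optimal Slopes for Balance in Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link utilisation can be kept below a chosen level by charging $\lambda$ times more for traffic above it. Suppose that some routing on paths of at most $H$ links has utilisation at most $\ell$, and that utilisation $\ell+\epsilon<1$ is acceptable. We lower the slope $\lambda$ that guarantees *efficient* and *balanced* solutions from linear in a normalised traffic volume $R$ to order $R^{1/q}$, where $q=1+\log_H(1+\epsilon/\ell)$. Among all objective functions of the link loads, our threshold is worst-case optimal to within an additive $1$ if $\epsilon\ge\ell$, and to within an absolute factor if $H\ge3$. For symmetric networks with sufficiently strong spectral expansion we also prove a bound that does not depend on the traffic.

## 1 Introduction

A network operator wants traffic to follow short paths, and also wants spare capacity on every link. A common way to reconcile these aims is to solve a multi-commodity flow problem with a piecewise linear link cost [1, 4, 8]. The simplest such cost has slope $1$ up to a break point and slope $\lambda$ beyond it. The marginal costs at an optimum serve as link weights for shortest-path routing [14], so $\lambda$ also bounds the range of the weights. We ask how large it has to be.

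Alonso, Abrahamsson, Ahlgren, Andersson and Kreuger [3] assume that some routing $y$ has utilisation at most $\ell$, and put the break point at $\ell$. Their theorem says that every optimum has utilisation at most $\ell+\epsilon$ when
$$\lambda\ge1+\frac{V^2}{v\delta\epsilon}.$$
Here $v$ and $V$ are the least and greatest total load $f$ of a routing that respects the capacities, and $\delta$ is the least capacity. The theory of exact penalty functions [6, 10, 13, 15] gives more. With the break point at $\ell+\epsilon$, the classical estimate of Lagrange multipliers from a strictly feasible point shows that it suffices to take
$$\lambda>1+R,\qquad R=\frac{f(y)-v}{\delta\epsilon}<\frac{V^2}{v\delta\epsilon}.$$
For the related problems of finding tolls and shortest-path weights, there are bounds that do not involve the traffic, but in general they are exponential in the size of the network [5, 7, 12].

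We keep the break point at $\ell+\epsilon$ and prove three theorems.

- If the paths of $y$ have at most $H$ links, a slope of order $R^{1/q}$ suffices, where $q=1+\log_H(1+\epsilon/\ell)>1$ (Theorem 1). One may always take $H$ to be the number of nodes, so no hypothesis is added to those of [3]. The precise threshold never exceeds $1+R$, and is smaller whenever $1+R>H$.
- No objective function of the link loads achieves a better exponent, even if it is tailored to the instance (Theorem 2). In the worst case our threshold is optimal to within $1$ when $\epsilon\ge\ell$, and to within an absolute factor when $H\ge3$.
- On symmetric networks whose non-trivial random-walk eigenvalues are less than $\epsilon/4$ in absolute value, the slope can be bounded without reference to $R$ or $H$ (Theorem 3). On a large full mesh with equal capacities, $136/\epsilon^2$ suffices.

For example, let $H=2$, $\ell=\epsilon=0.4$ and $R\le10^6$. The classical estimate asks for a slope above one million. By our results the slope $1660$ always suffices, and $1659$ can fail. The gain is smaller when $H$ is large or $\epsilon/\ell$ is small.

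Section 2 sets up the flow problem. Section 3 introduces the objective functions and proves the inequality behind Theorem 1. Sections 4, 5 and 6 contain the three theorems.

## 2 Formulation of the multi-commodity flow problem

We use the model of [3]. The network is a directed graph $G=(N,E)$ with $n$ nodes. Each edge $e$ has a capacity $k_e>0$; edges of zero capacity are deleted. The demands $D(s,t)\ge0$, for $s\ne t$, are not all zero. A *routing* is a non-negative vector $y=(y^t_e)$, where $y_e^t$ is the traffic on $e$ destined for $t$, such that
$$\sum_{j:(i,j)\in E}y^t_{ij}-\sum_{j:(j,i)\in E}y^t_{ji}=D(i,t)\qquad\text{for all } i\ne t .$$
The *load* of $e$ is $Y_e=\sum_t y_e^t$. The loads of routings $x$ and $z$ are written $X_e$ and $Z_e$. Let $P_1$ be the set of all routings, and $P_{12}$ the set of those with $Y_e\le k_e$ for every $e$. Minimisation is over $P_1$ unless we say otherwise.

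Every routing decomposes into flows on simple paths, which meet the demands, and flows on cycles. For an integer $H\ge2$, an *$H$-hop routing* is one that has such a decomposition with no cycles and with at most $H$ edges on each path. Deleting the cycles turns any routing into an $n$-hop routing without increasing a load.

## 3 Preliminaries

Efficiency is measured by the total load $f(y)=\sum_eY_e$, smaller values being better. Given levels $\mathcal L=(\ell_e)_{e\in E}$ in $(0,1)$, a routing is *$\mathcal L$-balanced* if $Y_e\le\ell_ek_e$ for all $e$. The partitions used in [3] correspond to levels that are constant on each class. For $\lambda>1$, the objective function of [3] is
$$f^{\mathcal L,\lambda}(y)=f(y)+(\lambda-1)\sum_e(Y_e-\ell_ek_e)_+ ,$$
where $a_+=\max(a,0)$.

Throughout, $\ell=\max_e\ell_e$ and $0<\epsilon<1-\ell$. We write $\mathcal L+\epsilon=(\ell_e+\epsilon)_{e\in E}$ and put
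$$c_e=(\ell_e+\epsilon)k_e,\qquad \sigma=1+\epsilon/\ell,\qquad\text{so that}\qquad c_e\ge\sigma\ell_ek_e .$$
We call a slope $\lambda>1$ *exact* if the minimisers of $f^{\mathcal L+\epsilon,\lambda}$ are precisely the most efficient $(\mathcal L+\epsilon)$-balanced routings.

Given positive edge weights $w$, a routing is *$w$-shortest* if it minimises $\sum_ew_eZ_e$ over $z\in P_1$. A decomposition of such a routing has no cycles and uses only shortest paths for $w$. The first lemma is standard [6, 10, 14].

**Lemma 1.**

1. *Let $x$ be a most efficient $(\mathcal L+\epsilon)$-balanced routing. Then $x$ is $w$-shortest for some weights $w_e\ge1$ such that $X_e=c_e$ whenever $w_e>1$. Every $\lambda>\max_ew_e$ is exact.*
2. *Let $x$ minimise $f^{\mathcal L+\epsilon,\lambda}$. Then $x$ is $w$-shortest for some weights $w_e\in[1,\lambda]$ such that $w_e=1$ if $X_e<c_e$, and $w_e=\lambda$ if $X_e>c_e$.*

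*Proof.* 1) Let $w_e-1$ be optimal dual variables for the constraints $Z_e\le c_e$. The first assertion is linear programming duality. It gives $f(z)-f(x)\ge\sum_e(w_e-1)(c_e-Z_e)$ for every $z\in P_1$, and hence
$$f^{\mathcal L+\epsilon,\lambda}(z)\ge f(x)+\sum_e(\lambda-w_e)(Z_e-c_e)_+ .$$
Exactness follows, since $f^{\mathcal L+\epsilon,\lambda}$ equals $f$ on $(\mathcal L+\epsilon)$-balanced routings.

2) This is the subgradient condition for a minimum of a convex function of the loads. ∎

Our threshold is expressed through the function
$$\Psi(t)=\int_1^t\sigma^{\lfloor\log_Hs\rfloor}\,ds\qquad(t\ge1).$$
It is convex and strictly increasing, and it is linear between consecutive integers. It equals $t-1$ on $[1,H]$ and exceeds $t-1$ for $t>H$. With $q=1+\log_H\sigma$, the integrand lies between $s^{q-1}/\sigma$ and $s^{q-1}$, so
$$\frac{t^q-1}{\sigma q}\le\Psi(t)\le\frac{t^q-1}{q}.\tag{1}$$
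Define $\phi(t)=\psi(t)=t$ for $0\le t\le1$, and
$$\phi(t)=1+\Psi(t),\qquad\psi(t)=1+\sigma\Psi(t)\qquad(t\ge1).$$
Both functions are increasing, convex and zero at $0$. In particular they are superadditive.

**Lemma 2.** *If $h\le H$ and $a_1,\dots,a_h\ge0$, then $\phi(\sum_ia_i)\le\sum_i\psi(a_i)$. Equality holds when an integer $m\ge2$ is split into $h=\min(H,m)$ positive integers that differ by at most $1$.*

*Proof.* A change of variable gives $\Psi(t)=H-1+\sigma H\Psi(t/H)$ for $t\ge H$. Hence $\phi(t)=H\psi(t/H)$ for all $t\ge0$. Pad the list with zeros to length $H$ and apply Jensen's inequality to $\psi$. In the stated case of equality, the padded list lies in an interval between two consecutive integers, on which $\psi$ is linear. ∎

The classical estimate compares two routings under the weights $w$. We compare them under a convex function of $w$, and let the slack $\sigma$ pay for the distortion. The resulting gain in the exponent is analogous to that in Gehring's lemma [9].

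**Lemma 3.** *Let $1\le w_e\le W$ for all $e$, and let $T$ be a set of edges of weight $W$. If $x$ is $w$-shortest and $y$ is an $H$-hop routing, then*
$$\Psi(W)\sum_{e\in T}(X_e-Y_e)+\sum_{e\notin T}\Psi(w_e)(X_e-\sigma Y_e)\le f(y)-f(x).\tag{2}$$

*Proof.* Define an increasing function $\Phi$ on $[0,\infty)$ by
$$\Phi(jW+t)=j\phi(W)+\phi(t)\qquad(j=0,1,\dots;\ 0\le t\le W).$$
Superadditivity of $\phi$ gives $\Phi\le\phi$. The function $\Phi$ is superadditive too. It is enough to check this for $a,b\in[0,W]$. If $a+b\le W$, it is superadditivity of $\phi$. Otherwise convexity gives
$$\phi(a)+\phi(b)\le\phi(W)+\phi(a+b-W)=\Phi(a+b).$$

Let $\pi$ be a path of $x$, and $\pi'$ a path of $y$ with the same ends. Then $w(\pi)\le w(\pi')$, so
$$\begin{aligned}\sum_{e\in\pi}\phi(w_e)&\le\Phi(w(\pi))\le\Phi(w(\pi'))\\&=|\pi'\cap T|\,\phi(W)+\Phi(w(\pi'\setminus T))\\&\le|\pi'\cap T|\,\phi(W)+\sum_{e\in\pi'\setminus T}\psi(w_e).\end{aligned}$$
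The last step uses $\Phi\le\phi$ and Lemma 2. The two routings carry the same amount between each pair of nodes, so summing over the traffic gives
$$\sum_eX_e\phi(w_e)\le\sum_{e\in T}Y_e\phi(W)+\sum_{e\notin T}Y_e\psi(w_e).$$
Substituting $\phi=1+\Psi$ and $\psi=1+\sigma\Psi$ yields (2). ∎

## 4 The result

Let $v$ and $V$ be the minimum and maximum of $f$ on $P_{12}$, and let $\delta=\min_ek_e$. For an $\mathcal L$-balanced routing $y$, put
$$R=\frac{f(y)-v}{\delta\epsilon}.$$

**Theorem 1.** *Suppose that $y$ is an $\mathcal L$-balanced $H$-hop routing, and that $\lambda>1$ satisfies*
$$\Psi(\lambda)>R .$$
*Then $\lambda$ is exact. Thus every minimiser of $f^{\mathcal L+\epsilon,\lambda}$ is $(\mathcal L+\epsilon)$-balanced, and is at least as efficient as every $(\mathcal L+\epsilon)$-balanced routing. In particular this holds if $\lambda>(1+\sigma qR)^{1/q}$.*

*Proof.* Take $x$ and $w$ from part 1) of Lemma 1, and let $e_0$ be an edge of largest weight $W$. It suffices to show that $W<\lambda$, and we may assume $W>1$.

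Apply Lemma 3 with $T=\{e_0\}$. Since $X_{e_0}=c_{e_0}$, we have $X_{e_0}-Y_{e_0}\ge\epsilon\delta$. Each remaining term on the left of (2) is non-negative: either $w_e=1$ and $\Psi(w_e)=0$, or $X_e=c_e\ge\sigma Y_e$. Finally $f(x)\ge v$, because $x\in P_{12}$. Therefore $\Psi(W)\le R<\Psi(\lambda)$, and so $W<\lambda$. The last assertion follows from (1). ∎

Deleting the cycles of $y$ and using $R<V/(\delta\epsilon)$, we obtain a statement under the hypotheses of [3] alone.

**Corollary 1.** *Suppose that an $\mathcal L$-balanced routing exists, and let $q=1+\log_n\sigma$. Then every $\lambda\ge\bigl(1+\sigma qV/(\delta\epsilon)\bigr)^{1/q}$ is exact.*

The position of the break point matters. Theorem 1 of [3] asserts efficiency among all $(\mathcal L+\epsilon)$-balanced routings for the minimisers of $f^{\mathcal L,\lambda}$, and that assertion fails as stated. Take edges $(0,1),(1,2),(0,2)$ of capacity $1$, with $\ell=1/2$, $\epsilon=1/4$ and $D(0,2)=3/4$. For $\lambda>2$ the minimiser sends $1/4$ through node $1$ and has $f=1$. The direct routing is $3/4$-balanced and has $f=3/4$. Moving the break point to $\mathcal L+\epsilon$ restores the assertion. We show in Section 5 that the original break point also rules out a sublinear slope.

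The authors of [3] prefer a penalty to a hard constraint because it returns a "best effort" routing when balance is impossible. Lemma 3 makes this quantitative, with an error term that decays like $\lambda^{-q}$.

**Corollary 2.** *Let $\lambda>1$, let $x$ minimise $f^{\mathcal L+\epsilon,\lambda}$, and let $T=\{e:X_e>c_e\}$. For every $H$-hop routing $y$, balanced or not,*
$$\sum_{e\in T}(X_e-\ell_ek_e)\le\sigma\sum_e(Y_e-\ell_ek_e)_++\frac{f(y)-f(x)}{\Psi(\lambda)} .$$

*Proof.* Take $w$ from part 2) of Lemma 1, and put $a_e=(Y_e-\ell_ek_e)_+$. For $e\in T$ we have $X_e-Y_e\ge X_e-\ell_ek_e-\sigma a_e$. For $e\notin T$, either $w_e=1$ or $X_e=c_e$, so $\Psi(w_e)(X_e-\sigma Y_e)\ge-\sigma a_e\Psi(\lambda)$. Insert these bounds in (2) with $W=\lambda$. ∎

## 5 Optimality of the result

In this section all edges have the same level $\ell$. A real function $g$ of the load vector has *slopes in $[1,\lambda]$* if raising any one load by $\tau>0$ raises $g$ by at least $\tau$ and at most $\lambda\tau$. It need not be convex or a sum over edges, and it may depend on the instance. Such a function is continuous and at least $g(0)+f$, so it has minimisers on $P_1$. Their decompositions contain no cycles.

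Let $C=\max(1,\ell/\epsilon)$ if $H=2$, and $C=\min\{72,\max(1,\ell/\epsilon)\}$ if $H\ge3$.

**Theorem 2.** *For every integer $M\ge2$ and every $\eta>0$ there is an instance with the following properties.*

1. *It has an $\ell$-balanced $H$-hop routing with $R\le C\,\Psi(M)+\eta$.*
2. *Every objective function with slopes in $[1,M]$ has a minimiser that is not $(\ell+\epsilon)$-balanced.*

*Proof.* We specify capacities through $b_e=\ell k_e$. With $\beta=\sigma-1=\epsilon/\ell$, we have $c_e=\sigma b_e$ and $\delta\epsilon=\beta\min_eb_e$. An edge is *wide* if $b_e$ is at least $1$ and at least the total demand. The *excess* of a routing is its total load minus that of a routing on minimum-hop paths. It is an upper bound for $f(y)-v$.

*A gadget.* The construction is recursive, in the manner of the diamond graphs [11]. For an integer $m\ge2$ and $\alpha>0$, the gadget $A(m,\alpha)$ has nodes $0,\dots,m$ and a *top* edge $(0,m)$, of depth $0$. Each edge $(i,j)$ of length $j-i\ge2$ has $\min(H,j-i)$ *children*. These are edges that form an increasing path from $i$ to $j$, with lengths differing by at most $1$. The $m$ edges of length $1$ are *leaves*, and are wide. The edges other than the top edge and the leaves are *inner*. An inner edge of depth $r$ has $b_e=\sigma^{r-1}\alpha$, and there is a demand $\sigma b_e$ from its tail to its head. We need two facts.

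(A) *Send $\alpha$ units along the children of the top edge, and send each inner demand along the children of its edge. Then each inner edge has load $b_e$, and this traffic has excess $\alpha\Psi(m)$.*

The loads are immediate. If the children of the top edge have lengths $m_1,\dots,m_h$, then by induction the excess is $\alpha(h-1)+\sigma\alpha\sum_i\Psi(m_i)$. This equals $\alpha\Psi(m)$ by Lemma 2.

(B) *Suppose that some traffic crosses the gadget from $0$ to $m$, that the inner demands are routed inside it, and that it carries nothing else. Suppose also that $X_e\le\sigma b_e$ on the inner edges. Then the same loads are obtained by sending, for each non-leaf edge $e$, an amount $X_e$ of the traffic between its ends over $e$, and everything else along the leaves.*

This second routing exists because $X_e$ never exceeds the traffic between the ends of $e$. It has the right loads on the non-leaf edges. These determine the loads of the leaves, since the total load between positions $i$ and $i+1$ is fixed and exactly one leaf lies there.

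*First instance.* Take $A(M,\alpha)$ with $\alpha>\beta$. Give the top edge $b_e=1$, and put $D(0,M)=1+\alpha>\sigma$. Let $y$ send one unit over the top edge and the rest as in (A). This is an $\ell$-balanced $H$-hop routing, and
$$R\le\frac{\alpha\Psi(M)}{\beta\min(1,\alpha)}=\frac{\max(1,\alpha)}{\beta}\,\Psi(M).$$
For $\alpha$ close to $\beta$, this is at most $\max(1,\ell/\epsilon)\Psi(M)+\eta$.

Let $g$ have slopes in $[1,M]$, and suppose that it has an $(\ell+\epsilon)$-balanced minimiser. By (B) we may assume that the part $\tau$ of $D(0,M)$ that avoids the top edge follows the $M$ leaves. Move it to the top edge. This changes $g$ by at most $M\tau-M\tau=0$. We obtain a minimiser in which the top edge has load $1+\alpha>\sigma$, as required.

*Second instance.* It remains to obtain the constant $72$ when $H\ge3$. By the first instance we may assume $\beta<1/4$. We attach gadgets to the chain of alternating triangles of Bernstein, Bodwin and Wein [5, Section 2].

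Put $\alpha_0=2\beta$ and $\alpha_j=2\alpha_{j-1}+\beta$, so that $\alpha_j=(3\cdot2^j-1)\beta$. Let $p$ be the largest integer with $2^p\le M$ and $\alpha_p\le\sigma$. Then $p\ge1$. Put $m=\lfloor M/2^p\rfloor+1$, so that
$$2\le m\le M,\qquad M<2^pm\le2M.\tag{3}$$

For $0\le j\le p$, the triangle $C_j$ has nodes $(j,i)$, $i\in\mathbb Z_3$, and edges $(j,i)\to(j,i+(-1)^j)$ with $b_e=1$. For $j<p$, wide *cross* edges lead from $(j,i)$ to $(j+1,i)$. Each edge of $C_p$ is the top edge of its own copy of $A(m,\alpha_p)$, and has a demand $\sigma$ from its tail to its head.

Each edge $e$ of $C_j$, $j<p$, has a demand from its tail to the copy of its head in $C_{j+1}$. The amount is $\sigma+\beta$ if $j=0$, and $\sigma$ otherwise. The *short route* for this demand is $e$ followed by a cross edge. The *long route* is a cross edge followed by two edges of $C_{j+1}$. Each edge of $C_{j+1}$ lies on two long routes.

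For $j<p$, let $y$ send $\alpha_j$ of each demand of $C_j$ on the long route and the rest on the short route. Of each demand of $C_p$, let it send $\sigma-\alpha_p$ over the top edge, and route the remainder and the inner demands as in (A). Every triangle edge then has load $1$, so $y$ is an $\ell$-balanced $H$-hop routing. Its excess is
$$3\sum_{j<p}\alpha_j+3\alpha_p\Psi(m)\le9\beta\,2^p\phi(m)\le18\beta\,\phi(M)\le36\beta\,\Psi(M).$$
Here we used (3), the monotonicity of $\phi(t)/t$, and $\Psi(M)\ge1$. If $m=2$ there are no inner edges. If $m>2$ then $2^{p+1}\le M$, so $\alpha_{p+1}>\sigma$ and $\alpha_p>1/2$. In both cases $\min_eb_e\ge1/2$, and hence $R\le72\,\Psi(M)$.

Now suppose that $x$ is an $(\ell+\epsilon)$-balanced minimiser of a function $g$ with slopes in $[1,M]$. Decompose $x$ into simple paths. The demand of an inner edge $(i,j)$ stays inside its gadget. Indeed, to leave and return, its path would need an edge from $[i,j)$ that jumps over $j$, and an edge that jumps over $i$ into $(i,j]$. Both would be ancestors of $(i,j)$ with neither containing the other, which is impossible. So (B) applies to each gadget.

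A path for a demand of $C_j$, $j<p$, that avoids the edge of that demand must be the long route, with gadgets in place of edges when $j+1=p$. The demands of $C_0$ exceed $\sigma$, so each sends a positive amount on its long route. If the demands of $C_{j-1}$ do so and $j<p$, then every edge of $C_j$ has room for less than $\sigma$ of its own demand. By induction, every demand of $C_0,\dots,C_{p-1}$ sends a positive amount on its long route.

For small $\tau>0$ and each $j<p$, move $2^j\tau$ of each demand of $C_j$ from the long route to the short route. The loads of the cross edges and of $C_1,\dots,C_{p-1}$ do not change. Each edge of $C_0$ gains $\tau$. The traffic crossing each gadget falls by $2^p\tau$. It remains at least $\sigma$, and hence at least the load of the top edge. By (B) we can therefore take the whole reduction from the $m$ leaves. So $g$ changes by at most $3\tau(M-2^pm)$, which is negative by (3). This contradiction shows that no minimiser is $(\ell+\epsilon)$-balanced. ∎

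To compare the two theorems, fix $H$, $\ell$, $\epsilon$ and $r>0$, and consider the instances that have an $\ell$-balanced $H$-hop routing with $R\le r$. Let $\Lambda(r)$ be the infimum of those $\lambda\ge1$ for which each such instance admits an objective function with slopes in $[1,\lambda]$ whose minimisers are all $(\ell+\epsilon)$-balanced.

**Corollary 3.** *We have $\Psi^{-1}(r/C)-1\le\Lambda(r)\le\Psi^{-1}(r)$. Hence $\Lambda(r)=\Theta(r^{1/q})$ as $r\to\infty$. The threshold $\Psi^{-1}(r)$ is within $1$ of $\Lambda(r)$ if $\epsilon\ge\ell$, and within an absolute factor if $H\ge3$.*

*Proof.* The upper bound is Theorem 1. Let $M$ be the largest integer strictly below $\Psi^{-1}(r/C)$. Then $\Lambda(r)\ge M$, trivially if $M=1$ and by Theorem 2 otherwise. The remaining assertions follow from (1), the value of $C$, the bound $\Lambda\ge1$, and the inequality $\Psi^{-1}(r/C)\ge\Psi^{-1}(r)/C$, which holds by concavity. ∎

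With the break point at $\ell$, a slope linear in $R$ can be necessary, for any fixed $H$, $\ell$ and $\epsilon$. In the first instance, change both $b_e$ and the demand of every inner edge to $\alpha$. The same rule gives an $\ell$-balanced $H$-hop routing, now with $R\le\max(1,\alpha)(M-1)/\beta$. Let $x$ send every demand over its own edge. For $1<\lambda\le M$, the weights $w_{ij}=\min(j-i,\lambda)$ form a subgradient of $f^{\mathcal L,\lambda}$ at the loads of $x$, and $x$ is $w$-shortest. So $x$ minimises $f^{\mathcal L,\lambda}$, and it is not $(\ell+\epsilon)$-balanced.

## 6 The result for expanders

We return to general levels $\mathcal L$. Suppose that the network has no isolated nodes and is *symmetric*, that is, $k_{ij}=k_{ji}$, where $k_{ij}=0$ for a missing edge. For sets of nodes $A,B$ write $k(A,B)=\sum_{i\in A,\,j\in B}k_{ij}$, and put
$$K=k(N,N),\qquad\mu(A)=k(A,N)/K,\qquad\mu_*=\min_i\mu(i).$$
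The random walk that moves from $i$ to $j$ with probability $k_{ij}/k(i,N)$ is reversible, with stationary distribution $\mu$. We call the network a *$\gamma$-expander* if, apart from one eigenvalue $1$, all eigenvalues of the walk have absolute value at most $\gamma$. Let $p_t(A,B)$ be the probability that the stationary walk starts in $A$ and is in $B$ after $t$ steps. The spectral theorem and the Cauchy–Schwarz inequality give the usual mixing inequality (compare [2]):
$$|p_t(A,B)-\mu(A)\mu(B)|\le\gamma^t\sqrt{\mu(A)\mu(B)}.\tag{4}$$
Note that $p_1(A,B)=k(A,B)/K$.

**Theorem 3.** *Let the network be a symmetric $\gamma$-expander with $0<\gamma<\epsilon/4$, and let $J$ be the least positive integer with $(4\gamma/\epsilon)^{2J}\le\mu_*$. For every demand matrix that has an $\mathcal L$-balanced routing, every slope*
$$\lambda\ge68\,J\,2^J/\epsilon^2$$
*is exact.*

*Proof.* Let $y$ be $\mathcal L$-balanced, take $x$ and $w$ from part 1) of Lemma 1, and let $d(i,j)$ be the directed distance for $w$. We show first that most nodes are close to one centre, and then that all are.

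From $\sum_ew_eX_e\le\sum_ew_eY_e$ we get
$$\epsilon\sum_ek_e(w_e-1)\le f(y)-f(x)\le\ell K .$$
One step of the stationary walk therefore has expected weight at most $1+\ell/\epsilon\le1/\epsilon$. Since $\gamma^{2J}\le\mu_*/2$, inequality (4) gives $p_{2J}(i,j)\ge\mu(i)\mu(j)/2$. Consequently
$$\sum_{i,j}\mu(i)\mu(j)\,d(i,j)\le4J/\epsilon .$$
So there is a node $o$ for which the round-trip distance $\rho(i)=d(i,o)+d(o,i)$ has $\mu$-mean at most $8J/\epsilon$. Put $S(t)=\{i:\rho(i)>t\}$ and $t_0=32J/\epsilon^2$. By Markov's inequality, $\mu(S(t))\le\epsilon/4$ for $t\ge t_0$.

Fix $t\ge t_0$, and let $B=S(t)$ and $A=S(2t+2)$. We claim that
$$\epsilon\,k(s,N)\le2k(s,B)\qquad\text{for every } s\in A.\tag{5}$$
Either $d(s,o)>t+1$ or $d(o,s)>t+1$. The two cases are interchanged by reversing all edges and demands, so assume the first.

Consider an edge $(s,b)$ with $b\notin B$. Since $d(b,o)\le t$, we have $w_{sb}>1$, and hence $X_{sb}=c_{sb}$. A path of $x$ that uses this edge either starts at $s$ or arrives by an edge $(a,s)$. In the latter case $w_{as}+w_{sb}=d(a,b)$, so
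$$\rho(s)\le d(o,a)+d(a,b)+d(b,o)\le\rho(a)+\rho(b).$$
This forces $a\in B$. The traffic that arrives at $s$ from $B$ is at most $k(B,s)$. The traffic that starts at $s$ is at most $\sum_b\ell_{sb}k_{sb}$, because $y$ is $\mathcal L$-balanced. Thus
$$\sum_{b\notin B}(\ell_{sb}+\epsilon)k_{sb}\le\sum_b\ell_{sb}k_{sb}+k(B,s).$$
Adding $\sum_{b\in B}(\ell_{sb}+\epsilon)k_{sb}\le k(s,B)$ and using symmetry proves (5).

Sum (5) over $A$ and apply (4) with one step:
$$\epsilon\mu(A)\le2\mu(A)\mu(B)+2\gamma\sqrt{\mu(A)\mu(B)} .$$
Since $\mu(B)\le\epsilon/4$, it follows that $\mu(A)\le(4\gamma/\epsilon)^2\mu(B)$.

Let $t_j=2^j(t_0+2)-2$, so that $t_{j+1}=2t_j+2$. After $J$ steps we have $\mu(S(t_J))\le\mu_*\epsilon/4<\mu_*$, and so $S(t_J)$ is empty. An edge $(a,b)$ of weight greater than $1$ carries traffic, and is therefore a shortest path. Hence
$$w_{ab}=d(a,b)\le\rho(a)+\rho(b)\le2t_J<68\,J\,2^J/\epsilon^2 .$$
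Part 1) of Lemma 1 completes the proof. ∎

**Corollary 4.** *Suppose that the network is symmetric, that all capacities are equal, and that an $\mathcal L$-balanced routing exists.*

1. *On a full mesh with $n\ge16/\epsilon^2+2$ nodes, the slope $136/\epsilon^2$ is exact.*
2. *On a connected non-bipartite Ramanujan graph of degree $\Delta\ge128/\epsilon^2$, a slope $O\bigl(\epsilon^{-2}\,n^{1/\log_2(\epsilon^2\Delta/64)}\log n\bigr)$ is exact.*

*Proof.* In both cases $\mu_*=1/n$. In the first, take $\gamma=1/(n-1)$, which gives $J=1$. In the second, take $\gamma=2/\sqrt\Delta$, which gives $J=\lceil\log_2n/\log_2(\epsilon^2\Delta/64)\rceil$. ∎

On these networks the slope required in [3] exceeds $|E|$ for every admissible demand. Indeed, adding the circulation $(1-\ell)k_e$ to an $\mathcal L$-balanced routing shows that $V>\epsilon\delta|E|$. On a full mesh, a slope that grows at least quadratically with the number of nodes is thus replaced by one that depends only on $\epsilon$. We do not know whether the bound of Theorem 3 is optimal.

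## References

[1] H. Abrahamsson, B. Ahlgren, J. Alonso, A. Andersson, and P. Kreuger. A multi-path routing algorithm for IP networks based on flow optimisation. *Proc. QofIS*, 2002.

[2] N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 1988.

[3] J. Alonso, H. Abrahamsson, B. Ahlgren, A. Andersson, and P. Kreuger. Objective functions for balance in traffic engineering. SICS Technical Report T2002:05, 2002.

[4] S. Balon, F. Skivée, and G. Leduc. How well do traffic engineering objective functions meet TE requirements? *Proc. IFIP Networking*, 2006.

[5] A. Bernstein, G. Bodwin, and N. Wein. Are there graphs whose shortest path structure requires large edge weights? *Proc. ITCS*, 2024. arXiv:2308.13054.

[6] D. P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming* 9, 1975.

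[7] L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. *Proc. FOCS*, 2004.

[8] B. Fortz and M. Thorup. Internet traffic engineering by optimizing OSPF weights. *Proc. IEEE INFOCOM*, 2000.

[9] F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica* 130, 1973.

[10] S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming* 17, 1979.

[11] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics* 4, 1991.

[12] P. Lin. How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources. arXiv:2612.47681.

[13] O. L. Mangasarian. Sufficiency of exact penalty minimization. *SIAM Journal on Control and Optimization* 23, 1985.

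[14] Y. Wang, Z. Wang, and L. Zhang. Internet traffic engineering without full mesh overlaying. *Proc. IEEE INFOCOM*, 2001.

[15] W. I. Zangwill. Non-linear programming via penalty functions. *Management Science* 13, 1967.
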